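# Imitation Learning from Observation Alone Is Computationally Equivalent to Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of imitation learning from observations alone (ILFO) in large MDPs with unknown dynamics. Sun, Vemula, Boots and Bagnell (2019) showed that a realizable model class gives polynomial sample complexity, but their algorithm takes time exponential in the horizon. They asked for necessary and sufficient conditions for polynomial time. We give such a condition. For any class of transition mechanisms, placed in arbitrary known surroundings, ILFO is solvable in polynomial time with the usual policy and discriminator oracles *if and only if* the class is efficiently learnable under arbitrary covariate shift with abstention (PQ learning). For Boolean mechanisms and deterministic experts, imitation *with* expert actions is equivalent to PAC learning. The computational price of missing actions is then exactly the gap between PAC and PQ learning. Under Learning with Errors, we exhibit this gap in an explicit MDP. Our algorithm needs no Bellman completeness, resets, planning oracle or bound on exploration complexity. It is oracle-efficient for every finite model class.

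## 1 Introduction

When an expert reveals its actions, imitation reduces to supervised learning. One can fit a policy to the actions (Ross & Bagnell, 2010), or fit a model to the expert's labeled transitions and plan in it (Ross & Bagnell, 2012).

In imitation learning from observations alone (ILFO), the learner sees only the expert's observations and cannot reset to them. Sun et al. (2019) showed that such data can still remove the need for global exploration. Their algorithm FAIL is oracle-efficient, but it needs discriminators that are closed under the expert's Bellman operator. Their model-based variant needs only realizability, but it builds a discriminator class of size exponential in the horizon. They left open which conditions are necessary and sufficient for polynomial sample complexity together with polynomial computation.

The difficulty is a covariate shift. The learner has labeled transitions where it has been, and only unlabeled observations where the expert has been. This is the input of *PQ learning* (Goldwasser et al., 2020). There, a predictor may abstain, but it must rarely abstain on the training distribution and rarely err on the test distribution. We prove that the two problems are equivalent:

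1. **Sufficiency.** Any PQ learner for the dynamics yields an oracle-efficient ILFO algorithm (Theorem 3.2). This removes the exponential running time of model-based FAIL (Corollary 5.2).
2. **Necessity.** Any efficient ILFO algorithm yields an efficient PQ learner (Theorem 4.1). This holds for stochastic dynamics, whole expert trajectories, a known cost, and at most two candidate policies per step.
3. **The price of missing actions.** With expert actions, the matching condition in the Boolean case is PAC learning (Theorem 4.2). Under Learning with Errors, there is an explicit MDP in which system identification, imitation with a simulator, and imitation with actions are easy, but ILFO is hard (Theorem 4.3).

## 2 Preliminaries

An MDP has countable observation spaces $\mathcal X_1,\dots,\mathcal X_H$, a set $\mathcal A$ of $K$ actions, an initial distribution $\rho$, and an unknown transition kernel $P$. The cost $f^\star:\mathcal X_H\to[0,1]$ is paid at the last step, and $J(\sigma)$ is the expected cost of a policy $\sigma$. The expert's observation distribution at step $h$ is $\mu_h^\star$, and its expected cost is $J^\star$. The learner may request expert trajectories $(x_1,\dots,x_H)$ and run its own episodes from $\rho$.

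**Experts.** An expert may use the dynamics to choose its action, as the greedy experts of model-based FAIL do. A *look-ahead* $\omega$ at $x$ consists of $m$ independent draws from $P(\cdot|x,a)$ for each action $a$. The expert draws a private look-ahead and plays $a\sim\pi_h^\star(x,\omega)$. The real transition is then drawn afresh. Ordinary policies are the case $m=0$.

**Selective learning.** Let $P(y|z)$ be a conditional distribution. A *selective simulator* $\hat P$ maps $z$ to a random output $y$ or to the symbol $\bot$. Its abstention and error at $z$ are

$$r(z)=\hat P(\bot|z),\qquad e(z)=\sum_{y\ne\bot}\big(\hat P(y|z)-P(y|z)\big)^+ .$$

If it never abstains, $e$ is the total variation distance, written TV.

**Definition 2.1.** A *selective learner* for a class of conditional distributions receives examples $(z,y)$ with $z\sim\nu$ and $y\sim P(\cdot|z)$, and unlabeled points $z\sim\mu$. For all $\nu,\mu$ and all $P$ in the class, it returns with probability $1-\delta$ a selective simulator satisfying

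$$\mathbb E_\nu r\le\epsilon,\qquad \mathbb E_\nu e\le\epsilon,\qquad \mathbb E_\mu e\le\epsilon .$$

It is *efficient* if it and the simulator run in time polynomial in the problem size, $1/\epsilon$ and $1/\delta$.

We identify a function $c:\{0,1\}^n\to[0,1]$ with the kernel $z\mapsto\mathrm{Ber}(c(z))$. For Boolean $c$, Definition 2.1 is PQ learning. Indeed, the middle condition follows by using $(\mu+\nu)/2$ as the test distribution, and by Markov's inequality the simulator's coins can be fixed at the price of a factor $O(1/\delta)$.

### 2.1 Assumptions

We use the two oracles of Sun et al. (2019). A **cost-sensitive (CS) oracle** minimizes $\sum_i\langle\pi(x_i,\omega_i),q_i\rangle$ over a policy class, for given cost vectors $q_i\in\mathbb R^K$. A **linear programming (LP) oracle** maximizes $\sum_i\alpha_i f(x_i)$ over a function class.

**Assumption 2.2 (Realizability).** We have $\pi_h^\star\in\Pi_h$ and $f^\star\in\mathcal F$, for finite classes $\Pi_h$ with a CS oracle and a finite class $\mathcal F$ of $[0,1]$-valued functions with an LP oracle.

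Write $|\Pi|=\max_h|\Pi_h|$. A known cost is the case $|\mathcal F|=1$.

To state an equivalence, we separate the known and unknown parts of the dynamics.

**Definition 2.3.** Let $\mathcal C$ be a class of functions $\{0,1\}^n\to[0,1]$. In a *$\mathcal C$-MDP*, an unknown $c\in\mathcal C$ generates the transition from $(x,a)$ as follows.

- For $j=1,\dots,\tau$, a known map of $(x,a,y_1,\dots,y_{j-1})$ either skips the toss and sets $y_j=0$, or names a point $z_j$. In the second case $y_j\sim\mathrm{Ber}(c(z_j))$.
- A known sampler draws $x'\sim S(\cdot|x,a,y_1,\dots,y_\tau)$.
- A known decoder recovers $y_1,\dots,y_\tau$ from $(x,a,x')$.

The known parts are subroutines that the learner may call on any input.

Every model class on bit-string observations has this form, with $\mathcal C$ the class of its next-bit conditional probabilities.

We say **ILFO is efficient for $\mathcal C$** if a single algorithm, on every $\mathcal C$-MDP satisfying Assumption 2.2, outputs with probability $1-\delta$ a policy with $J\le J^\star+\epsilon$. The algorithm and its output must run in time polynomial in $n,\tau,H,K,m,\log|\Pi|,\log|\mathcal F|,1/\epsilon,1/\delta$ and the observation length. Oracle and subroutine calls count as single steps.

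## 3 Algorithm

Our algorithm works in rounds. In each round it learns a selective simulator, training on its own transitions and testing on the expert's observations. It then improves its policy inside the simulator, starting from expert observations and treating abstention as zero cost. The simulator is thus accurate for the learner and optimistic for the expert. We first describe the policy update at one step.

### 3.1 Updating a One-Step Policy

Fix a step and drop its index. Write $\xi=(x,\omega)$. Round $t\le R$ supplies a samplable sub-probability measure $\lambda_t$ on contexts and a cost function $Q_t(\xi)\in[0,1]^K$, for which we can draw unbiased estimates in $[0,1]^K$. For an accuracy $\zeta\in(0,1)$, define

$$u_t(p)=\sum_\xi\lambda_t(\xi)\langle p(\xi),Q_t(\xi)\rangle,\qquad \langle p,p'\rangle_t=\zeta\sum_{s\le t}\sum_\xi\lambda_s(\xi)\langle p(\xi),p'(\xi)\rangle .$$

The measures change because the simulator's abstentions change. We therefore take a proximal step in a metric built from the measures seen so far.

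**Algorithm 1 (from $p_t\in\mathrm{conv}\,\Pi$ to $p_{t+1}$).** Set $p=p_t$ and repeat:

1. With fresh samples, estimate $G(\pi)=u_t(p-\pi)+\langle p-p_t,p-\pi\rangle_t$ within $\zeta/4$ for all $\pi\in\Pi$.
2. Find the $\pi$ with the largest estimate (CS oracle).
3. If that estimate is at most $\zeta/2$, return $p$. Otherwise set $p\leftarrow p+(\pi-p)/(8R)$.

**Theorem 3.1.** *Let $R\ge 2K\ln(1+R)/\zeta^2$. Suppose some probability measure $\lambda^\star$, possibly unknown, satisfies $\sum_\xi(\lambda_t(\xi)-\lambda^\star(\xi))^+\le\zeta^2/K$ for all $t$. If the estimates are accurate, each update makes $O(R/\zeta)$ oracle calls, and for every $\pi\in\Pi$,*

$$\frac1R\sum_{t=1}^R\big(u_t(p_t)-u_t(\pi)\big)\le4\zeta .$$

The proof is in Appendix A.

### 3.2 Imitation with Selective Simulators

Set $\zeta=\epsilon/(7H)$ and $\eta=\zeta^2/((2m+3)K^2)$. Take the least positive integer $R$ allowed by Theorem 3.1.

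**Algorithm 2.** Start from arbitrary $p_{1,h}\in\Pi_h$. For $t=1,\dots,R$:

1. For $h=1,\dots,H-1$:
   - Collect real transitions by running $\sigma_{t,1},\dots,\sigma_{t,h-1}$ and then a uniform action.
   - Learn a selective simulator $\hat P_{t,h}$ from them with accuracy $\eta$. The test inputs are $x\sim\mu_h^\star$ with a uniform action.
   - Let $\sigma_{t,h}$ draw a look-ahead $\omega$ from $\hat P_{t,h}$ and play $p_{t,h}(x,\omega)$. If $\omega$ contains $\bot$, it plays a fixed action.
2. Estimate $\mathbb E_{\sigma_t}f(x_H)-\mathbb E_{\mu_H^\star}f$ within $\zeta$ for all $f\in\mathcal F$. Let $f_t$ attain the largest estimate $g_t$ (LP oracle).
3. Consider running $\sigma_t$ in the simulators with terminal cost $f_t$, stopping at cost zero whenever a look-ahead or a transition returns $\bot$. Let $Q_{t,h}(x,a)$ be the expected cost after playing $a$ at $x$.
4. Let $\lambda_{t,h}$ be the law of $(x,\omega)$ with $x\sim\mu_h^\star$ and $\omega$ drawn from $\hat P_{t,h}$, restricted to look-aheads without $\bot$. Update each $p_{t,h}$ by Algorithm 1.

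Output the $\sigma_t$ with the smallest $g_t$.

One simulated rollout is an unbiased estimate of $Q_{t,h}(x,a)$, so no value function is ever fitted or stored.

### 3.3 Analysis of Algorithm 2

**Theorem 3.2 (Selective learning suffices).** *Suppose Assumption 2.2 holds and we have a selective learner for a class containing $P$. With probability $1-\delta$, Algorithm 2 outputs $\sigma$ with $J(\sigma)\le J^\star+\epsilon$. It calls the selective learner $\tilde O(H^3K/\epsilon^2)$ times, with accuracy $\eta$. All its other samples, oracle calls and computation are polynomial in $H,K,m,\log|\Pi|,\log|\mathcal F|,1/\epsilon$ and $\log(1/\delta)$.*

The proof is in Appendix B. The algorithm uses only the marginals $\mu_h^\star$, and never infers an expert action.

## 4 The Gap Between ILFO and Imitation with Actions

Our main theorem says that the selective learner cannot be replaced by anything weaker.

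**Theorem 4.1 (Equivalence).** *For every class $\mathcal C$ of functions $\{0,1\}^n\to[0,1]$, ILFO is efficient for $\mathcal C$ if and only if $\mathcal C$ has an efficient selective learner. The "only if" direction needs the ILFO algorithm to work only when the cost is known, $\tau=1$ and $|\Pi|\le2$.*

The proof is in Appendix C. We place a combination lock before a choice among sample points. Opening the lock gives test points, and failing to open it gives training points. If the mechanism behaves better on the test points, an imitator must open the lock. It can do so only by distinguishing the two distributions, and we boost this ability into an abstention rule. The reduction has no test labels with which to produce demonstrations, so we design an expert whose trajectories can be forged without them.

To compare with ordinary imitation, let $\mathcal C$ be Boolean. The tosses at $(x,a)$ are then determined. Call a policy *deterministic* if its action is a function of $x$ and of the tosses at $(x,a)$ for all $a$.

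**Theorem 4.2 (The price of missing actions).** *Let $\mathcal C$ be Boolean, and restrict attention to classes $\Pi_h$ of deterministic policies.*

*(a) Imitation from trajectories with actions is efficient for $\mathcal C$ if and only if $\mathcal C$ is efficiently PAC learnable.*

*(b) Imitation from trajectories without actions is efficient for $\mathcal C$ if and only if $\mathcal C$ is efficiently PQ learnable.*

The proof is in Appendix D. These equivalences treat the known parts of the dynamics as black boxes. The gap remains when those parts are fully explicit.

**Assumption (Learning with Errors, short secret; Regev, 2005; Applebaum et al., 2009).** There are a prime $q\in[n^5,2n^5]$ and an efficiently samplable distribution $\chi$ on $\{-n,\dots,n\}$ with the following property. For $s\sim\chi^n$, polynomially many samples $(w,\langle s,w\rangle+e\bmod q)$, with $w$ uniform in $\mathbb Z_q^n$ and $e\sim\chi$, are computationally indistinguishable from uniform.

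**Theorem 4.3 (Explicit separation).** *Under this assumption, there is an efficiently samplable family of $\mathcal C$-MDPs with $H=n+2$, $K=2n^2+3$, explicit known parts, a known cost and a zero-cost expert, such that:*

1. *The class $\mathcal C$ consists of halfspaces in known features, so it is efficiently PAC learnable.*
2. *Imitation takes polynomial time given any one of expert actions, resets to expert observations, or a simulator of $P$.*
3. *ILFO takes polynomially many samples with unbounded computation.*
4. *Every polynomial-time ILFO algorithm has expected cost $1-n^{-\omega(1)}$.*

The proof is in Appendix E. The MDP is a noisy linear system modulo $q$, followed by one threshold test.

## 5 Case Study

We now construct selective learners. The following lemma adapts the Rejectron algorithm of Goldwasser et al. (2020) to simulators. Proofs for this section are in Appendix F.

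**Lemma 5.1.** *Let $A\ge1$, $\alpha=\epsilon^2/(6A)$ and $\Lambda=1/(\epsilon\alpha^2)$. Let $\hat P$ be an ordinary simulator and $\mathcal G$ a class of $[0,1]$-valued functions. Suppose some $g^\star\in\mathcal G$ satisfies $\mathrm{TV}(\hat P,P)^2\le Ag^\star$ pointwise and $\mathbb E_\nu g^\star\le\alpha/\Lambda$. For a set $U$, put*

$$\Psi_U(g)=\mathbb E_\mu[g\,\mathbf 1_{U^c}]-\Lambda\,\mathbb E_\nu g .$$

*Maximizing and evaluating $\Psi_U$ within $\alpha$, at most $1/\alpha+1$ times, yields a set $U$ such that $\hat P$, abstaining on $U$, satisfies Definition 2.1.*

### 5.1 Finite Model Classes

**Corollary 5.2.** *Let $P$ lie in a finite class $\mathcal P$. Suppose we have a maximum likelihood oracle for $\mathcal P$ and, for each $\hat P\in\mathcal P$, an LP oracle for $\{\mathrm{TV}(P',\hat P)^2:P'\in\mathcal P\}$. Under Assumption 2.2, ILFO is solvable with a number of samples and oracle calls polynomial in $H,K,m,\log(|\mathcal P||\Pi||\mathcal F|/\delta)$ and $1/\epsilon$.*

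Model-based FAIL uses value classes of size $F$, and places the expert in the class of $|\mathcal P|F$ induced greedy policies. It falls under the corollary with $m=0$. Even if every oracle is implemented by enumeration, we search classes of size at most $|\mathcal P|F$, instead of a class of size exponential in $H$.

### 5.2 Kernelized Nonlinear Systems

Let $x'=W\phi(x,a)+\mathcal N(0,\varsigma^2I_d)$, where $\phi$ is the feature map of a known kernel, $\|\phi\|\le1$ and $\|W\|_F\le M$. Section 3 applies with densities in place of probabilities.

**Corollary 5.3.** *This class has a selective learner with running time $\mathrm{poly}(M,d,\varsigma,1/\varsigma,1/\epsilon,1/\delta)$. Hence ILFO needs only the oracles of Assumption 2.2, with no dependence on the feature dimension or the information gain.*

### 5.3 Conjunctions and Parities

Kalai & Kanade (2021) prove that parities are efficiently PQ learnable, and that an efficient PQ learner for conjunctions gives an efficient PAC learner for DNF formulas. Both classes are PAC learnable. By Theorem 4.2, removing the expert's actions is computationally harmless for parity mechanisms. For conjunction mechanisms, it makes imitation at least as hard as learning DNF.

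## 6 Discussion on Related Work

**Imitation from observation.** FAIL (Sun et al., 2019) and its extension to non-expert data (Song et al., 2024) rely on Bellman completeness. MobILE (Kidambi et al., 2021) is model-based, but it uses a planning oracle and its bounds depend on the information gain. Its separation between ILFO and ordinary imitation is statistical and concerns the number of actions. Ours is computational.

**Algorithmic ingredients.** Improving a policy on expert states comes from PSDP (Bagnell et al., 2004). Vemula et al. (2023) do so inside a model learned from labeled expert transitions. Treating unknown transitions optimistically comes from R-max (Brafman & Tennenholtz, 2002) and KWIK learning (Li et al., 2008). Liu et al. (2023) combine fresh on-policy optimism with no-regret updates. Theorem 3.1 combines Frank–Wolfe steps, adaptive metrics (Duchi et al., 2011) and the coverability potential of Xie et al. (2023).

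**Learning under shift.** Kalai & Kanade (2021) show that PQ learning is equivalent to reliable learning. Klivans et al. (2026) show that it is equivalent to testable learning with distribution shift. Our passage from a tester to an abstention rule follows their boosting approach and uses martingale boosting (Long & Servedio, 2005). Our regression boosting follows Kalai (2004). The step specific to imitation is extracting the tester and the weak regressor from an ILFO algorithm. Goel et al. (2026) use abstention for a different purpose, namely stopping an action-supervised imitator under dynamics shift.

**Hardness.** Golowich et al. (2024) and Rohatgi & Foster (2025) study which supervised oracles suffice for exploration in RL. Expressing lattice decryption through low-degree thresholds is due to Klivans & Sherstov (2009).

## 7 Conclusion and Future Work

With the usual policy and discriminator oracles, efficient ILFO is equivalent to learning the dynamics under covariate shift with abstention. Under a standard assumption, this is strictly more than imitation with actions requires.

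The characterization concerns algorithms that work for all known surroundings of a mechanism, and its necessity proof uses experts that look one step ahead. A particular environment, or a restriction to $m=0$, may admit a weaker condition. Characterizing those cases remains open, as does finding the best polynomial exponents.

## A Proof of Theorem 3.1

**Computation.** Up to a constant, $-G(\pi)$ is an expected cost-sensitive loss on samplable contexts, with costs of size $O(1+\zeta R)$. For the metric term, draw $s\le t$ uniformly and then a context from $\lambda_s$. By Hoeffding's inequality, $O(R^2\log(|\Pi|/\delta'))$ samples give the required accuracy with probability $1-\delta'$.

Let $\Phi(p)=u_t(p)+\frac12\|p-p_t\|_t^2$. It is nonnegative and starts at most 1. When a step is taken, $G(\pi)\ge\zeta/4$. Since $\|\pi-p\|_t^2\le2\zeta R$, the step lowers $\Phi$ by at least

$$\frac{\zeta}{32R}-\frac{\zeta R}{64R^2}=\frac{\zeta}{64R}.$$

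Hence there are at most $64R/\zeta$ steps. At termination, $G(\pi)\le\zeta$ for all $\pi\in\Pi$.

**Regret.** Expanding the inner product in $G(\pi)\le\zeta$ gives

$$u_t(p_t-\pi)\le\zeta+\Big[\tfrac12\|p_t-\pi\|_t^2-\tfrac12\|p_{t+1}-\pi\|_t^2\Big]+\Big[u_t(p_t-p_{t+1})-\tfrac12\|p_t-p_{t+1}\|_t^2\Big].$$

The first brackets sum to at most $\frac12\sum_t(\|p_t-\pi\|_t^2-\|p_t-\pi\|_{t-1}^2)\le\zeta R$.

For the second bracket, fix $\xi$ and write $a_t=\lambda_t(\xi)$ and $A_t=\sum_{s\le t}a_s$, with $0/0=0$. Maximizing over the vector $p_t(\xi)-p_{t+1}(\xi)$ shows that $\xi$ contributes at most $Ka_t^2/(2\zeta A_t)$.

Write $a_t=\lambda^\star(\xi)b_t+d_t$, where $d_t=(a_t-\lambda^\star(\xi))^+$ and $b_t\in[0,1]$. Let $B_t=\sum_{s\le t}b_s$. Then

$$\frac{a_t^2}{A_t}\le2\lambda^\star(\xi)\frac{b_t^2}{B_t}+2d_t,\qquad \sum_t\frac{b_t^2}{B_t}\le\sum_t\frac{2b_t}{1+B_t}\le2\ln(1+R).$$

So the second brackets sum to at most

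$$\frac K{2\zeta}\Big(4\ln(1+R)+\frac{2R\zeta^2}K\Big)\le2\zeta R .$$

The total is at most $4\zeta R$. ∎

## B Proof of Theorem 3.2

Divide $\delta$ among the polynomially many learner calls and estimates, and assume that they all succeed. Fix a round and drop $t$. Let $V_h(x)\in[0,1]$ be the value of the simulated process in Step 3. Thus $V_H=f_t$, and

$$Q_h(x,a)=\sum_{x'\ne\bot}\hat P_h(x'|x,a)V_{h+1}(x').$$

Since $\sum_{x'}(P-\hat P_h)^+=r+e$, we have

$$-e(x,a)\le \mathbb E_{x'\sim P(\cdot|x,a)}V_{h+1}(x')-Q_h(x,a)\le r(x,a)+e(x,a).\tag{1}$$

**The simulator is accurate for the learner.** Let $\nu_h$ be the real distribution of $x_h$ under $\sigma_t$. The look-ahead at $x$ contains $\bot$ with probability at most $m\sum_ar(x,a)$. Training actions are uniform, so (1) gives

$$\mathbb E_{\nu_{h+1}}V_{h+1}\le\mathbb E_{\nu_h}V_h+K(m+2)\eta .$$

Summing over $h$,

$$\mathbb E_{\sigma_t}f_t\le\mathbb E_\rho V_1+HK(m+2)\eta.\tag{2}$$

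**The simulator is optimistic for the expert.** Let $\lambda_h^\star$ be the true law of the expert's $(x,\omega)$. In $\lambda_{t,h}$, replace each of the $mK$ factors $\hat P_h$ by $\min(\hat P_h,P)$. The result is dominated by $\lambda^\star_h$, and the mass removed at $x$ is at most $m\sum_ae(x,a)$. Hence

$$\sum_\xi(\lambda_{t,h}(\xi)-\lambda_h^\star(\xi))^+\le mK\eta\le\zeta^2/K.\tag{3}$$

By definition, $u_{t,h}(p_{t,h})=\mathbb E_{\mu_h^\star}V_h$. By (1) and (3),

$$u_{t,h}(\pi_h^\star)\le\mathbb E_{\mu_{h+1}^\star}V_{h+1}+K(m+1)\eta .$$

Telescoping from $\mu_1^\star=\rho$ and adding (2) gives

$$\mathbb E_{\sigma_t}f_t-\mathbb E_{\mu_H^\star}f_t\le\sum_{h<H}\big(u_{t,h}(p_{t,h})-u_{t,h}(\pi_h^\star)\big)+HK(2m+3)\eta .$$

The measure $\lambda_h^\star$ does not depend on $t$, so (3) lets us apply Theorem 3.1 at every step. The right side therefore averages at most $5H\zeta$ over the rounds, and $\min_tg_t\le5H\zeta+\zeta$. Since $f^\star\in\mathcal F$, the output satisfies $J(\sigma)-J^\star\le5H\zeta+2\zeta\le\epsilon$. ∎

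## C Proof of Theorem 4.1

Every estimate below uses polynomially many fresh samples. We set confidence levels so that all estimates and repeated trials succeed together with probability $1-\delta$. Conditional distributions are sampled by rejection, and only on events of inverse-polynomial probability.

### C.1 From Selective Learning to ILFO

By Theorem 3.2, it suffices to build a selective learner for the transitions. Let $\nu,\mu$ be distributions of $(x,a)$. For $j=1,\dots,\tau$, learn a selective simulator $h_j$ for the $j$th toss with accuracy $\eta$, as follows.

- Training examples are decoded from real transitions under $\nu$, conditioned on the toss not being skipped. If that event has probability $O(\eta)$, as detected by sampling, let $h_j$ always abstain.
- Test points are generated from $\mu$ by simulating the earlier tosses with $h_1,\dots,h_{j-1}$. If one of them abstains or the toss is skipped, supply a fixed dummy point.

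The transition simulator runs $h_1,\dots,h_\tau$ and then $S$. It abstains if any $h_j$ does.

Consider the measure on toss sequences that uses, at each toss, the minimum of the simulated and true probabilities. It is dominated by both laws. Under $\mu$, its mass falls short of the simulated mass by at most the sum of the test errors, which is $\tau\eta$. Under $\nu$, its mass falls short of 1 by at most the sum of $r+e$ over the true tosses, which is $O(\tau\eta)$. Applying $S$ preserves domination. So all three quantities in Definition 2.1 are $O(\tau\eta)$.

### C.2 Instances with Forgeable Demonstrations

For the converse, let $\mathsf{Alg}$ be an efficient ILFO algorithm. Fix $\gamma$ with $1/\gamma$ an integer. Let $\ell$ be a length chosen below, and put $B=\ell/\gamma$.

For distributions $D_0,D_1$ on $\{0,1\}^n$ and $v\in[0,1]$, define a $\mathcal C$-MDP $M(D_0,D_1,v)$ with actions $\{0,\dots,B\}$ and $H=\ell+2$. Draw a uniform key $k\in\{0,1\}^\ell$, and a uniform permutation of $\{0,1\}^{\ell+1}$ for each $h\le\ell$.

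- **Lock.** At step $h\le\ell$, the hidden state is $(b,w)\in\{0,1\}\times\{0,1\}^\ell$. The observation is its image under the $h$th permutation. Initially $b=1$. Action $a$ replaces $b$ by $b\cdot\mathbf 1\{a=k_h\}$. The string $w$ is drawn uniformly at every step.
- **Bag.** At step $\ell+1$, the observation is a bag $(z_1,\dots,z_B)$ of independent draws from $D_b$, where $b$ is the final bit.
- **Outcome.** Action $0$ makes no toss and succeeds with probability $v$. Action $i\ge1$ tosses $\mathrm{Ber}(c(z_i))$ and succeeds if the result is 1. The last observation shows only success or failure, and failure costs 1.

**Lemma C.1.** *There is a look-ahead policy, depending only on $(v,\gamma,\ell)$ and with $m=\mathrm{poly}(\ell,1/\gamma)$, whose success probability is within $3\cdot2^{-\ell}$ of $v+\gamma/8$ on every bag with $\max_ic(z_i)\ge v+\gamma$.*

*Proof.* We build an approximate Bernoulli factory (cf. Keane & O'Brien, 1994). Let $N=2\ell/\gamma$. Divide each action's look-ahead into $N+1$ batches. Make the batches large enough that all their means are accurate within $\gamma/8$, except with probability $2^{-N-\ell}$.

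Use the first batches to choose the empirically best $i\ge1$. If they are accurate, then $\Delta=c(z_i)-v\ge3\gamma/4$. Condition on such first batches. The other batches give independent unbiased estimates $\hat\Delta_1,\dots,\hat\Delta_N\in[-1,1]$. Put

$$Y=\frac\gamma8\sum_{j=0}^{N-1}\prod_{j'=1}^{j}(1-\hat\Delta_{j'}),\qquad\text{so that}\qquad \mathbb EY=\frac{\gamma}{8\Delta}\big(1-(1-\Delta)^N\big).$$

Play $i$ with probability $\min(Y,1)$, and otherwise play $0$.

Always $0\le Y\le2^N$. When the batches are accurate, each $\hat\Delta_j\ge5\gamma/8$, so $Y\le1/5$. Truncation therefore changes $\mathbb EY$ by at most $2^{-\ell}$. Also $(1-\Delta)^N\le2^{-\ell}$. The conditional success probability is $v+\Delta\,\mathbb E\min(Y,1)$, and the claim follows. ∎

The expert plays the key and then this policy. In the lock, $\Pi_h$ consists of the constant policies $0$ and $1$. At the bag, it consists of this single policy.

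Call $(D_1,v)$ *favorable* if $D_1(c\ge v+\gamma)\ge\gamma$. Then the expert's bag meets the condition of Lemma C.1 except with probability $e^{-\ell}$. A demonstration is therefore within $4\cdot2^{-\ell}$ in total variation of a *forged* one, whose outcome is an independent coin of bias $\min(1,v+\gamma/8)$. Forging needs no labels from $D_1$. Neither do the known subroutines, since $S$ takes the toss as an input.

Run $\mathsf{Alg}$ with $\epsilon=\gamma/64$ and $\delta=1/3$, followed by $100/\gamma$ episodes of its output. Let $T\ge100/\gamma$ bound the time, the number of observations and the number of sample points in this experiment. We enforce this bound on all inputs.

Since $T=\mathrm{poly}(n,\ell,1/\gamma)$, we can choose $\ell=O(\log(n/\gamma))$ with $T^22^{-\ell}\le1/100$. The permutations can then be stored in polynomial space. For favorable $(D_1,v)$, two facts hold:

- Forging changes the experiment by at most $0.01$ in total variation.
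- In the true experiment, with probability at least $2/3$, the output policy succeeds with probability at least $v+3\gamma/32$.

### C.3 A Weak Regressor and a Weak Distinguisher

**Lemma C.2.** *Suppose $\mathbb E_D|c-\mathbb E_Dc|\ge6\gamma$. From labeled examples, one can find in polynomial time a Boolean function $g$ with $\mathrm{Cov}_D(g,c)\ge\beta:=\gamma/(64B)$.*

*Proof.* Estimate $v\in[\mathbb E_Dc,\mathbb E_Dc+\gamma]$. Since $\mathbb E_D(c-\mathbb E_Dc)^+\ge3\gamma$, the pair $(D,v)$ is favorable. Simulate $\mathsf{Alg}$ on $M(D,D,v)$, using forged demonstrations and using labeled examples for the episodes. With probability at least $0.6$, its output policy satisfies

$$\sum_{i=1}^B\mathbb E\big[\mathbf 1\{a=i\}(c(z_i)-v)\big]\ge\gamma/16 ,$$

where $a$ is its action at the bag.

Choose $i$ uniformly. Fix all the randomness of one episode except $z_i$, including the samples used by subroutine calls. Let $g(z)$ indicate that the policy plays $i$ when $z_i=z$. Then $\mathbb E_D[g\,(c-v)]$ is at most 1 and has mean at least $4\beta$. It is thus at least $2\beta$ with probability at least $2\beta$.

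Repeat the whole procedure and keep the empirically best $g$. This gives $\mathbb E_D[g\,(c-v)]\ge\beta$. Since $v\ge\mathbb E_Dc$, the covariance is at least as large. ∎

**Lemma C.3.** *Given labeled examples from $D_0$ and unlabeled points from $D_1$, a polynomial-time procedure returns either "none" or a Boolean $g$ with $\mathbb E_{D_1}g-\mathbb E_{D_0}g\ge\beta':=1/(8T)$. It does not return "none" if*

$$D_0\big(|c-v|>\gamma/32\big)\le\frac{\gamma}{32B}\quad\text{and}\quad D_1\big(|c-v|\ge\gamma\big)\ge2\gamma.\tag{4}$$

*Proof.* We run the procedure below twice. The second run exchanges the two toss results, which replaces $(c,v)$ by $(1-c,1-v)$. Under (4), we may thus assume that $(D_1,v)$ is favorable.

Simulate the experiment on $M(D_0,D_1,v)$ with forged demonstrations. Stop and output 1 as soon as a real episode plays the whole key. Otherwise output 0. Before stopping, all real episodes receive bags from $D_0$, for which we have labels.

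*Under (4), the output is 1 with probability at least $0.6$.* With probability at least $1-\gamma/32$, every point in a $D_0$-bag has $c\le v+\gamma/32$. So success without the key has probability at most $v+\gamma/16$. A policy with success probability $v+3\gamma/32$ must therefore play the key with probability at least $\gamma/32$. It does so in one of the $100/\gamma$ final episodes with probability at least $0.95$. Finally, $\frac23\cdot0.95-0.01>0.6$.

*If the $D_1$ samples are replaced by $D_0$ samples, the output is 1 with probability at most $0.1$.* Reveal the permutations only as they are used. Except with probability $T^22^{-\ell}$, every freshly drawn $w$ differs from all those revealed so far. Each lock observation returned is then uniform among the names not yet used, whatever the hidden bit. Bags and outcomes do not depend on that bit either. The experiment can thus be coupled with one in which the view of $\mathsf{Alg}$ is independent of $k$. There, the key is played with probability at most $T2^{-\ell}$.

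Now use a hybrid argument on the list of $T$ unlabeled samples. Choose a uniform position. Fill the earlier positions from $D_1$ and the later ones from $D_0$, and fix all other randomness. The output becomes a Boolean function $g$ of the remaining position.

Under (4), the advantage $\mathbb E_{D_1}g-\mathbb E_{D_0}g$ has mean at least $1/(2T)$. It is thus at least $1/(4T)$ with probability at least $1/(4T)$. Draw polynomially many such functions and estimate their advantages within $1/(16T)$. Return one whose estimate is at least $3/(16T)$, or "none" if there is no such function. ∎

### C.4 Boosting

**Regression on the training distribution.** Choose a grid in $[0,1]$ with spacing $s$, where $2s^2\le\gamma\beta^2$. Start with a constant $\hat c$. In each round, apply Lemma C.2 to $\nu$ conditioned on each level set of $\hat c$, omitting only sets of mass below $\gamma s$. Split each set by the function returned. On each part, redefine $\hat c$ as the empirical mean label, rounded to the grid. With polynomially many samples, estimation and rounding add at most $2s^2$ to the squared error.

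Let $\mathcal E=\mathbb E_\nu(c-\hat c)^2$. Let $\Phi\le\mathcal E$ be the average variance of $c$ within the level sets.

If $\Phi\ge10\gamma$, the average absolute deviation within level sets is also at least $10\gamma$. The omitted sets have total mass at most $2\gamma$. So sets of total mass at least $2\gamma$ are processed and satisfy the hypothesis of Lemma C.2. Splitting such a set lowers its variance by at least $\mathrm{Cov}(g,c)^2\ge\beta^2$.

If $\Phi<10\gamma$, the new error is at most $11\gamma$. In both cases,

$$\mathcal E_{\rm new}\le\max(\mathcal E-\gamma\beta^2,\ 11\gamma).$$

After $\lceil1/(\gamma\beta^2)\rceil$ rounds, $\mathcal E\le11\gamma$. Evaluating $\hat c$ takes one test per round. As $\gamma$ was arbitrary, we can learn $c$ under $\nu$ to any inverse-polynomial accuracy.

**The abstention rule.** Now fix $\gamma=1/\lceil7/\epsilon\rceil$, with its values of $B$ and $\beta'$. Put

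$$L=\lceil32\ln(1/\gamma)/\beta'^2\rceil,\qquad N=(32/\gamma+1)(L+1)^2,\qquad\kappa=\gamma/N .$$

Run the regression procedure with its own, much smaller, accuracy parameter. Round the result to multiples of $\gamma/32$, so that

$$\nu\big(|c-\hat c|>\gamma/32\big)\le\kappa\gamma/(32B).\tag{5}$$

We build a randomized branching program with at most $N$ nodes $(v,j,i)$. Here $v=\hat c(z)$, $j$ counts the tests performed, and $i$ counts those that returned 1. A point starts at $(\hat c(z),0,0)$. To *predict* means to output $\mathrm{Ber}(v)$.

Process the levels $j<L$ in order. At each node, estimate its probabilities under $\nu$ and $\mu$ within $\kappa$, and apply the first rule that fits.

1. If the $\nu$-estimate is below $2\kappa$, abstain.
2. If the $\mu$-estimate is below $2\kappa$, predict.
3. Apply Lemma C.3, with $D_0$ and $D_1$ equal to $\nu$ and $\mu$ conditioned on reaching the node. If it returns "none", predict.
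4. If it returns $g$, compute an estimate $\hat g$ of $(\mathbb E_{D_0}g+\mathbb E_{D_1}g)/2$ within $\beta'/4$. The node's test returns 1 with probability $\frac12+\frac12(g(z)-\hat g)$.

At level $L$, predict if $i\le L/2$ and abstain otherwise.

Conditioned on reaching any test node, its test returns 1 with probability at most $\frac12-\frac{\beta'}8$ under $\nu$, and at least $\frac12+\frac{\beta'}8$ under $\mu$. The node probabilities evolve as a stopped Markov chain with these biases. By Hoeffding's bound, level $L$ abstains on $\nu$-mass at most $e^{-\beta'^2L/32}\le\gamma$, and predicts on $\mu$-mass at most $\gamma$.

Rule 1 abstains on $\nu$-mass at most $3\kappa N=3\gamma$. Hence $\mathbb E_\nu r\le4\gamma$.

A prediction has error $|c(z)-v|$, so (5) gives $\mathbb E_\nu e\le\gamma$.

Rule 2 predicts on $\mu$-mass at most $3\gamma$. A node handled by Rule 3 has $\nu$-mass at least $\kappa$, so by (5) it satisfies the first condition in (4). The answer "none" then means that the second condition fails, and the node's average error under $\mu$ is at most $3\gamma$. Adding level $L$ gives $\mathbb E_\mu e\le7\gamma\le\epsilon$.

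This is an efficient selective learner for $\mathcal C$. ∎

## D Proof of Theorem 4.2

**(a)** Suppose $\mathcal C$ is PAC learnable. We learn deterministic policies $\hat\pi_1,\hat\pi_2,\dots$ in order. Call a demonstration *tracked* to step $h$ if the learned policies reproduce all its earlier actions. The sub-probability law of $x_h$ on tracked demonstrations is dominated by the learner's own law $\nu_h$.

Collect transitions from $\nu_h$ with uniform actions, and PAC learn each toss to error $\epsilon/(2HK\tau)$. The predicted tosses at $x$ are then correct for all actions, except with $\nu_h$-probability $\epsilon/(2H)$. By domination, $\pi_h^\star$ applied to the predicted tosses misclassifies tracked demonstrations of total mass at most $\epsilon/(2H)$.

One CS call on polynomially many fresh demonstrations finds a policy for which this mass is at most $\epsilon/H$. Let $\hat\pi_h$ be that policy applied to the predicted tosses. A demonstration is then tracked to the end with probability at least $1-\epsilon$. The two trajectory laws are therefore within $\epsilon$ in total variation.

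Conversely, consider the one-step MDP that shows $z$, tosses $c(z)$, and succeeds if the binary action equals the toss. Demonstrations with actions, and episodes, can both be simulated from labeled examples. A policy's cost is its classification error, so an efficient imitator is a PAC learner.

**(b)** Sufficiency is Theorem 4.1. For necessity, replace the policy of Lemma C.1 by one that plays the first $i\ge1$ whose toss gives success. This policy is deterministic. For Boolean $c$, it succeeds surely on every bag covered by that lemma. Forge demonstrations that always end in success. The rest of Appendix C is unchanged. ∎

## E Proof of Theorem 4.3

**Construction.** Let $L=3(n+1)\lceil\log_2q\rceil$, $E=n^2(L+1)$ and $\Delta=2E+1$. For large $n$, we have $n\Delta+2E<q$.

Draw a secret $s\sim\chi^n$ and a uniform key $k\in\{0,1\}^n$. Publish LWE samples $g_1,\dots,g_L\in\mathbb Z_q^{n+1}$. For each $h\le n$ and $b\in\{0,1\}$, publish a further sample $g_{h,b}$, with $\Delta\cdot\mathbf 1\{b\ne k_h\}$ added to its last coordinate.

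Actions are the integers $a$ with $|a|\le n^2+1$. Start from $x_1=0$. For $h\le n$, set

$$x_{h+1}=x_h+g_{h,\,a_h\bmod2}+\sum_{i\in I_h}g_i\pmod q,$$

where $I_h$ is a fresh uniform subset of $\{1,\dots,L\}$.

Write $x_{n+1}=(w,v)$ with entries in $\{0,\dots,q-1\}$. The last action $a$ succeeds exactly when

$$c_s(w,v,a):=\mathbf 1\big\{(v-\langle s,w\rangle-aq)^2\le E^2\big\}=1 .$$

Only the outcome is observed, and failure costs 1.

Suppose $d$ of the first $n$ actions have the wrong parity. Then $v-\langle s,w\rangle\equiv d\Delta+e\pmod q$ with $|e|\le E$. If $d=0$, exactly one last action succeeds. If $d\ge1$, then $E<d\Delta+e<q-E$, and none does.

The expert plays the key and then uses one look-ahead to succeed. As in Appendix D(b), each $\Pi_h$ has at most two policies.

**Parts 1–3.** The function $c_s$ is a halfspace in the quadratic monomials of $(w,v,a)$, so linear programming PAC learns it.

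With expert actions, apply Theorem 4.2(a). With a simulator, apply Theorem 3.2 with $\hat P=P$. With resets, test inputs can be labeled, so a PAC learner run on the mixture of training and test inputs serves as the selective learner.

Part 3 is Corollary 5.2 with $|\mathcal P|\le(2n+1)^n$.

**Part 4.** Suppose an efficient learner's output succeeds with non-negligible probability. We construct a distinguisher.

Given $L+2n$ challenge samples, choose $k$ and form the public vectors. Simulate demonstrations by playing $k$ and appending success. Simulate the learner's episodes, and one episode of its output, by appending failure. If any episode has parities $k$, stop and answer "LWE".

On LWE samples, the simulation is exact until it stops. Success requires the key, so it stops with non-negligible probability.

On uniform samples, the public vectors are uniform and independent of $k$. Subset sum over $\mathbb Z_q^{n+1}$ is a universal hash family. By the leftover hash lemma, each increment in a demonstration is, given the public vectors, within expected distance $\sqrt{q^{n+1}/2^L}\le q^{-n}$ of uniform. So the learner's view is negligibly far from one that is independent of $k$. The stopping probability is at most $\mathrm{poly}(n)(2^{-n}+q^{-n})$.

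This contradicts the assumption. ∎

## F Proofs for the Case Study

**Proof of Lemma 5.1.** Start with $U=\emptyset$. Find an approximate maximizer $g$ of $\Psi_U$, and stop if its estimated value is at most $3\alpha$. Otherwise $\Psi_U(g)\ge2\alpha$, and we add $\{g>\alpha\}$ to $U$.

Each addition has new $\mu$-mass at least $\alpha$, so there are at most $1/\alpha$ additions. Each has $\nu$-mass at most $1/(\Lambda\alpha)$, because $\Lambda\mathbb E_\nu g\le1$. Hence $\nu(U)\le\epsilon$.

At termination, $\Psi_U(g^\star)\le5\alpha$, so $\mathbb E_\mu[g^\star\mathbf 1_{U^c}]\le6\alpha$. By Jensen's inequality, $\mathbb E_\mu e\le\sqrt{6A\alpha}=\epsilon$. Likewise, $\mathbb E_\nu e\le\sqrt{A\alpha/\Lambda}\le\epsilon$. ∎

**Proof of Corollary 5.2.** With $N$ examples, the maximum likelihood model satisfies $\mathbb E_\nu\mathrm{TV}(\hat P,P)^2=O(\log(|\mathcal P|/\delta)/N)$ with probability $1-\delta$ (Agarwal et al., 2020).

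Apply Lemma 5.1 with $A=1$ and $\mathcal G=\{\mathrm{TV}(P',\hat P)^2:P'\in\mathcal P\}$. In each iteration, $O(\Lambda^2\alpha^{-2}\log(|\mathcal P|/(\alpha\delta)))$ fresh samples estimate $\Psi_U$ uniformly within $\alpha/2$. One LP call maximizes the estimate. Now apply Theorem 3.2. ∎

**Proof of Corollary 5.3.** Let $\hat W$ be the least squares fit on $N$ transitions, subject to $\|\hat W\|_F\le M$. Let $\xi$ denote the noise, and let $\Sigma=\mathbb E_\nu\phi\phi^\top$. Empirical optimality gives

$$\mathbb E_\nu\|(\hat W-W)\phi\|^2\le4M\|\hat{\mathbb E}[\xi\phi^\top]\|_F+4M^2\|\hat\Sigma-\Sigma\|_F .$$

The two norms have second moments at most $\varsigma^2d/N$ and $1/N$. So polynomially many samples give any inverse-polynomial error.

Take $\mathcal G=\{\|D\phi\|^2:\|D\|_F\le1\}$. For Gaussians, $\mathrm{TV}\le\|(\hat W-W)\phi\|/(2\varsigma)$. Lemma 5.1 therefore applies with $D=(\hat W-W)/(2M)$ and $A=\max(1,M^2/\varsigma^2)$.

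A maximizer of $\Psi_U$ is either $D=0$ or the rank-one map given by a top eigenvector of

$$\mathbb E_\mu[\mathbf 1_{U^c}\phi\phi^\top]-\Lambda\Sigma .$$

With $N$ fresh samples, this operator is estimated in Hilbert–Schmidt norm with root mean square error at most $(1+\Lambda)/\sqrt N$. Both the regression and the eigenvector computation take place in the span of the sampled features, so they take polynomial time using the kernel. ∎
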